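\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}[1]{\langle #1\rangle}

\title{Complete linear descriptions of the $(s,t)$-$p$-path polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The vertices of the $(s,t)$-$p$-path polytope are the simple directed
$(s,t)$-paths with exactly $p$ arcs in a complete digraph on $n+1$ nodes.
Stephan described this polytope completely for $p\le3$ and partially for
$p\ge4$. First, we give a complete and nonredundant description for $p=4$.
There are $n^{(3+o(1))n}$ facets, and the largest integer coefficients they
require have order $3^{n/3}$. Next, we give a complete description for every
$p$ by one class of inequalities with $2^{p-2}(n-1)$ numerical parameters.
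It is close to optimal: for $4\le p\le\log n$, the logarithm of the number of
facets is $2^{\Theta(p)}n\log n$, and the largest coefficients have
$2^{\Theta(p)}n$ bits. Finally, we obtain complete descriptions for
undirected paths and for paths with several admitted lengths.
\end{abstract}

\section{Introduction}

Let $s$ and $t$ be two nodes of a complete digraph on $n+1$ nodes. An
\emph{$(s,t)$-$p$-path} is a directed path from $s$ to $t$ that has $p$ arcs
and repeats no node. We write $P(n,p)$ for the convex hull of the incidence
vectors of these paths. Stephan \cite{St} determined $P(n,p)$ and its
undirected counterpart for $p\le3$. For $4\le p<n$ he gave a partial
description by nonnegativity, degree, cut, jump, and cardinality-path
inequalities. For fixed $p$, his classes have $2^{O(n)}$ members and bounded
coefficients. The aim of this paper is to replace the partial description by
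a complete one.

Several neighboring polyhedra have been studied. Many classes in \cite{St}
originate in the work of Hartmann and \"Ozl\"uk \cite{HO} on $p$-cycles, and
Kaibel and Stephan \cite{KS} extended them to several admitted lengths. Dahl
and Gouveia \cite{DG} described the polytope of paths with at most three
arcs, and Riedl \cite{Ri} classified jump inequalities for hop-constrained
paths. More is known for \emph{walks}, which may repeat nodes. Coullard,
Gamble, and Liu \cite{CGL} derived formulations for walks by projection,
Dahl, Foldnes, and Gouveia \cite{DFG} described the polytope of walks with
four arcs, and Gr\"otschel and Stephan \cite{GS} characterized the facets
with coefficients $0,\pm1$ for walks of bounded length. Simple cycles of
fixed length have extended formulations of polynomial size \cite{KPT}. We
know of no earlier complete description of $P(n,p)$ in the arc variables for
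any fixed $p\ge4$.

We prove three results, summarized in Table 1. Logarithms are to base $2$.
\begin{itemize}
\item We list the facets of $P(n,4)$, each exactly once, for all $n\ge5$
(Theorem \ref{four}). We also determine their number and the size of their
coefficients asymptotically (Theorem \ref{size4}). The classes in \cite{St}
turn out to be a vanishing fraction of them.
\item We describe $P(n,p)$ completely for every $p$ (Theorem \ref{lists}).
Although the dimension is quadratic in $n$, each inequality depends on only
$O(n)$ parameters when $p$ is fixed.
\item We construct facets which show that, for fixed $p$, the number of
these inequalities and their coefficients are optimal up to a constant
factor in the exponent. This factor has to grow exponentially with $p$
(Theorem \ref{size}).
\end{itemize}
For $p\ge5$ we do not claim that the description is nonredundant, and we do
not determine the base of the exponential dependence on $p$.

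\begin{table}[ht]
\centering
\caption{Complete descriptions of $P(n,p)$.}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
$p$ & Description & Number of facets & Coefficients\\ \hline
$4$ & Theorem \ref{four} & $n^{(3+o(1))n}$ & $\Theta(3^{n/3})$\\
fixed, $\ge5$ & Theorem \ref{lists} & $n^{\Theta(n)}$ & $2^{\Theta(n)}$\\
$4\le p\le\log n$ & Theorem \ref{lists} & $n^{2^{\Theta(p)}n}$ &
$2^{2^{\Theta(p)}n}$\\ \hline
\end{tabular}
\end{table}

Section 2 provides a normal form for inequalities and identifies some faces
of $P(n,p)$. Section 3 contains the descriptions and the lower bounds.
Section 4 deals with undirected paths, several lengths, and cycles.

\section{Basic results}

Let $s=0$ and $t=n$, let $N=\{1,\dots,n-1\}$ be the set of internal nodes,
and put $m=n-1$. The arc set $A$ consists of the arcs $(0,i)$ and $(i,n)$ for
$i\in N$ and of the set $A(N)$ of \emph{internal} arcs $(i,j)$ with distinct
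$i,j\in N$. We write $\delta^+(i)$ and $\delta^-(i)$ for the arcs leaving and
entering $i$, and $x(F)=\sum_{a\in F}x_a$. Throughout, $4\le p<n$. Then
$\dim P(n,p)=n^2-2n-1$ \cite[Section 2]{St}, so the affine hull is given by
the independent equations
\begin{equation}\label{eq}
x(\delta^+(0))=1,\qquad x(\delta^+(i))=x(\delta^-(i))\quad(i\in N),\qquad
x(A)=p.
\end{equation}
The \emph{slack} of a vertex $x$ in a valid inequality $ax\ge a_0$ is
$ax-a_0$, and $x$ is \emph{tight} if its slack is zero. Let $f(n,p)$ be the
number of facets of $P(n,p)$. Let $\Delta(n,p)$ be the least integer such
that every facet is defined by an inequality $ax\ge a_0$ with $a$ integral
and $\|a\|_\infty\le\Delta(n,p)$.

\begin{Lemma}\label{faces}
Let $Q$ be affinely isomorphic to a face of $P(n',p')$, where $p'\le p$ and
$n'-p'\le n-p$. Then $Q$ has at most $f(n,p)$ facets. If two vertices of $Q$
have positive slacks with ratio $R$ in a facet defining inequality of $Q$,
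then $\Delta(n,p)\ge R/(2p)$.
\end{Lemma}

\begin{proof}
Fixing the first $p-p'$ arcs and forbidding $(n-p)-(n'-p')$ further nodes
exhibits $P(n',p')$, and hence $Q$, as a face of $P(n,p)$. Every facet of $Q$
has the form $Q\cap F$ for a facet $F$ of $P(n,p)$, which proves the first
claim. On $Q$, the slacks in an integral inequality for $F$ are proportional
to those in any inequality for $Q\cap F$. If the coefficients are bounded by
$\Delta(n,p)$, the positive slacks lie between $1$ and $2p\Delta(n,p)$.
\end{proof}

For the next two lemmas let $p=4$. We write $\pa{i,j,k}$ for the path
$(0,i,j,k,n)$ and call $j$ its \emph{middle}. The linear form
\[
b_j:=x(\delta^+(j))-x_{0j}-x_{jn}
\]
is $1$ on the paths with middle $j$ and $0$ on all others. The equations
(\ref{eq}) imply
\[
x_{0j}=\sum_{k\in N\setminus\{j\}}x_{jk}-b_j,\qquad
x_{jn}=\sum_{i\in N\setminus\{j\}}x_{ij}-b_j,\qquad 1=\sum_{j\in N}b_j .
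\]
Hence every inequality can be written as
\[
\sum_{(i,j)\in A(N)}w_{ij}x_{ij}\ \ge\ \sum_{j\in N}\lambda_jb_j .
\]
We denote it by $(w,\lambda)$. The slack of $\pa{i,j,k}$ is
$w_{ij}+w_{jk}-\lambda_j$.

\begin{Lemma}\label{conn}
\begin{itemize}
\item[(i)] Let $I,K\subseteq N$ with $|I|,|K|\ge2$ and $|I\cup K|\ge3$. If
numbers $a_i$ $(i\in I)$ and $c_k$ $(k\in K)$ satisfy $a_i=c_k$ whenever
$i\ne k$, then they are all equal.
\item[(ii)] A valid inequality $(w,\lambda)$ defines a facet of $P(n,4)$ if
and only if the space $Z$ of all $(w',\lambda')$ whose slack vanishes on its
tight paths has dimension $2$. The inequalities defining the same facet are
then $(\kappa w+\theta,\kappa\lambda+2\theta)$ with $\kappa>0$ and
$\theta\in\R$, where constants are added to every entry.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) If $|K|\ge3$ or $|I|=|K|=2$, then for any two elements of $I$ some
element of $K$ differs from both. So $a$ is constant, and the claim follows.
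The case $|I|\ge3$ is symmetric.

(ii) It suffices to show that all slacks of $(w',\lambda')$ vanish only if
$w'\equiv\theta$ and $\lambda'\equiv2\theta$ for some $\theta$. Applying (i)
at each middle node gives numbers $u_j,v_j$ with $w'_{ij}=u_j=v_i$ for all
$i\ne j$. By (i) again, these numbers coincide.
\end{proof}

We shall use sets $B\subseteq A(N)$ in which at most one arc leaves each
node, together with numbers $\mu_j>0$ for $(j,e)\in B$. We then call $e$ the
\emph{parent} of $j$. We put $\mu_j=0$ if $j$ has no parent. Further,
$\mu_{ji}=\mu_j$ if $(j,i)\in B$, and $\mu_{ji}=0$ otherwise.

\begin{Lemma}\label{dec}
Let $(w,\lambda)$ be valid for $P(n,4)$, and let $B$ be the set of internal
arcs $(j,e)$ with $w_{ej}+w_{je}<\lambda_j$. Then at most one arc of $B$
leaves each node. With $\mu_j:=\lambda_j-w_{ej}-w_{je}$ for $(j,e)\in B$,
there are $\alpha,\beta\in\R^N$ such that
\begin{equation}\label{bounds}
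\lambda_j=\alpha_j+\beta_j-\mu_j,\qquad w_{ij}\ge\alpha_j-\mu_{ji},\qquad
w_{ji}\ge\beta_j-\mu_{ji}
\end{equation}
for all $i\ne j$, with equality throughout if $(j,i)\in B$. They can be chosen
rational if $(w,\lambda)$ is rational.
\end{Lemma}

\begin{proof}
If two arcs $(j,e)$ and $(j,e')$ were in $B$, the slacks of $\pa{e,j,e'}$ and
$\pa{e',j,e}$ would have a negative sum. If $j$ has parent $e$, set
$\alpha_j=\lambda_j-w_{je}$ and $\beta_j=\lambda_j-w_{ej}$, and use the
paths $\pa{i,j,e}$ and $\pa{e,j,i}$. If $j$ has no parent, then
$w_{ij}+w_{jk}\ge\lambda_j$ holds for $i=k$ as well. In this case set
$\alpha_j=\min_iw_{ij}$ and $\beta_j=\lambda_j-\alpha_j$.
\end{proof}

Whenever (\ref{bounds}) holds, the slack of $\pa{i,j,k}$ is a sum of three
nonnegative terms:
\begin{equation}\label{slack}
(w_{ij}-\alpha_j+\mu_{ji})+(w_{jk}-\beta_j+\mu_{jk})
+(\mu_j-\mu_{ji}-\mu_{jk}).
\end{equation}

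For longer paths we need two further facts. The first is the skew version of
Bollob\'as' theorem on pairs of sets.

\begin{Lemma}[Frankl \cite{Fr}]\label{skew}
Let $X_1,\dots,X_r$ be sets of size $a$ and $Y_1,\dots,Y_r$ sets of size $b$.
If $X_i\cap Y_i=\emptyset$ for all $i$ and $X_i\cap Y_j\ne\emptyset$ for all
$i<j$, then $r\le\binom{a+b}{b}$.
\end{Lemma}

The second concerns a tripartite graph $\Gamma$ with node classes $S,U,W$.
Let $T(\Gamma)$ be the convex hull of the edge incidence vectors of its
triangles. Such polytopes arise as the margins of three-way tables; see
\cite{EFRS} for their facets and \cite{DO} for universality results on these
tables. Embedding a complicated polytope as a face is the strategy that
Billera and Sarangarajan \cite{BS} used for the traveling salesman polytope.
Here the paths have to be short.

\begin{Lemma}\label{tri}
If $h\ge2$, $|S|\le2^h$, and $n\ge2^{h+1}+|U|+|W|$, then $T(\Gamma)$ is
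affinely isomorphic to a face of $P(n,2h+3)$.
\end{Lemma}

\begin{proof}
Regard the elements of $S$ as binary strings of length $h$. For a string
$\sigma$, obtain $\sigma^-$ by deleting its last bit and $\sigma^*$ by
flipping its last bit. As internal nodes take $U$, $W$, and all nonempty
strings of length at most $h$. Set all variables to zero except those of the
arcs
\begin{itemize}
\item $(0,\sigma)$ and $(\sigma,n)$ for strings of length $1$,
\item $(\sigma^-,\sigma)$ and $(\sigma,(\sigma^-)^*)$ for longer strings,
\item $(\sigma,u)$, $(u,v)$, and $(v,\sigma^*)$ for the edges $\sigma u$,
$uv$, and $\sigma v$ of $\Gamma$, respectively, where $\sigma\in S$,
$u\in U$, $v\in W$.
\end{itemize}
A path that meets $U$ has at least $h+1$ arcs before its first node in $U$
and at least $h+2$ arcs after its last one. So a path with $2h+3$ arcs meets
$U$ at most once, and those that meet it exactly once span a face.

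Such a path runs through the prefixes of some $\sigma\in S$, then through
nodes $u$ and $v$, and then through the strings $\rho^*$, where $\rho$ ranges
over the prefixes of some neighbor $\sigma'\in S$ of $v$. If
$\sigma\ne\sigma'$, the prefix of $\sigma$ ending at the first differing bit
is visited twice. If $\sigma=\sigma'$, no node is repeated. Thus the vertices
of the face correspond to the triangles $\sigma uv$. On the face, each
variable of the first two kinds is a sum of variables $x_{\sigma u}$. Hence
the projection onto the arcs of the third kind is the required isomorphism.
\end{proof}

\section{Facets and valid inequalities}

\subsection{Label inequalities}

Let $p=4$ and $n\ge5$. For distinct $i,j\in N$, the inequalities
\begin{equation}\label{simple}
x_{ij}\ge0,\qquad b_j\ge0,\qquad b_i+b_j\ge x_{ij}+x_{ji}
\end{equation}
define facets of $P(n,4)$ by \cite[Theorems 3.1 and 3.3]{St}. Indeed, modulo
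(\ref{eq}) the last two are the min-cut inequalities, which require an arc
leaving $\{0,j,n\}$ and $\{0,i,j,n\}$, respectively. All other facets will
belong to one class.

A \emph{labeling} $(\alpha,\beta,B)$ consists of \emph{labels}
$\alpha,\beta\in\R^N$ and a set $B\subseteq A(N)$, with at most one arc
leaving each node, such that
\[
\mu_j:=\min\{\alpha_j-\beta_e,\ \beta_j-\alpha_e\}>0\qquad
\text{for all }(j,e)\in B.
\]
Since $\alpha+\beta$ decreases along its arcs, $B$ is a forest. The
\emph{label inequality} is
\begin{equation}\label{label}
\sum_{(i,j)\in A(N)}\max\{\beta_i,\alpha_j\}\,x_{ij}
-\sum_{j\in N}(\alpha_j+\beta_j)\,b_j
\ \ge\sum_{(j,e)\in B}\mu_j\,(x_{je}+x_{ej}-b_j).
\end{equation}
For $B=\emptyset$ it comes from node potentials, like the inequalities for
walks in \cite{CGL,DFG,GS}. The right-hand side accounts for the walks
$(0,e,j,e,n)$ being excluded. In normal form, (\ref{label}) reads
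\begin{equation}\label{wl}
w_{ij}=\max\{\beta_i-\mu_{ij},\ \alpha_j-\mu_{ji}\},\qquad
\lambda_j=\alpha_j+\beta_j-\mu_j .
\end{equation}
So (\ref{bounds}) holds, with equality if $(j,i)\in B$. Replacing
$(\alpha,\beta)$ by $\kappa(\alpha,\beta)+\theta$ with $\kappa>0$ replaces
$(w,\lambda)$ by $(\kappa w+\theta,\kappa\lambda+2\theta)$. We call a
labeling \emph{normalized} if its labels are integers with minimum $0$ and
greatest common divisor $1$.

For example, the degree constraint at $j$ arises when $\alpha_j=\beta_j=0$,
all other labels are $1$, and $j$ is the parent of every other node. The jump
inequality of \cite{St} for a partition $S_1,\dots,S_4$ of $N$ arises when
$B=\emptyset$ and $\alpha,\beta$ are the incidence vectors of $S_3,S_2$.

To single out the facets, define for $j\in N$
\begin{align*}
I_j&=\{i\ne j:\beta_i-\mu_{ij}\le\alpha_j\},&
I_j^*&=\{i\in I_j:K_j\setminus\{i\}\ne\emptyset\},\\
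K_j&=\{k\ne j:\alpha_k-\mu_{kj}\le\beta_j\},&
K_j^*&=\{k\in K_j:I_j\setminus\{k\}\ne\emptyset\}.
\end{align*}
A parent of $j$ lies in $I_j\cap K_j$. We say that $j$ is \emph{split at $e$}
if either $j$ has parent $e$ and $|I_j|,|K_j|\ge2$, or $j$ has no parent and
$I_j=K_j=\{e,e'\}$ with $e<e'$. Introduce unknowns $u_j,v_j$ for all nodes
and $z_j$ for the split nodes. Let $z_{ji}$ stand for $z_j$ if $j$ is split
at $i$, and for $0$ otherwise. The labeling is \emph{admissible} if
\begin{itemize}
\item[(A1)] $I_j^*\ne\emptyset$ for all $j\in N$;
\item[(A2)] $i\in I_j^*$ or $j\in K_i^*$ for all $(i,j)\in A(N)$;
\item[(A3)] the equations $v_i-z_{ij}=u_j-z_{ji}$, taken over all $(i,j)$
with $i\in I_j^*$ and $j\in K_i^*$, have a solution space of dimension $2$.
\end{itemize}
Theorem \ref{rigid} will interpret (A3) as an additive property of the labels.

\begin{Theorem}\label{four}
Let $n\ge5$. The equations \emph{(\ref{eq})}, the inequalities
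\emph{(\ref{simple})}, and the label inequalities \emph{(\ref{label})} of the
normalized admissible labelings form a complete and nonredundant linear
description of $P(n,4)$.
\end{Theorem}

\begin{proof}
\emph{Validity.} Every label inequality is valid by (\ref{wl}) and
(\ref{slack}). The first term of (\ref{slack}) vanishes exactly for
$i\in I_j$, and the second exactly for $k\in K_j$. The third vanishes exactly
if $j$ has no parent or its parent is $i$ or $k$. Consequently, $I_j^*$ and
$K_j^*$ are the sets of nodes $i$ and $k$ that occur in tight paths
$\pa{i,j,k}$. So (A1) says that every node is the middle of a tight path, and
(A2) says that every internal arc lies on a tight path.

\emph{Facet property.} Assume (A1) and (A2). We show that (\ref{label})
defines a facet if and only if (A3) holds. Fix $j$, and put $z_j=0$ if $j$ is
not split. We claim that the slack of $(w',\lambda')$ vanishes on all tight
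paths with middle $j$ if and only if
\begin{equation}\label{local}
w'_{ij}=u_j-z_{ji}\ \ (i\in I_j^*),\quad
w'_{jk}=v_j-z_{jk}\ \ (k\in K_j^*),\quad
\lambda'_j=u_j+v_j-z_j
\end{equation}
for some, necessarily unique, values of the unknowns at $j$.

Suppose that $j$ is not split. Then either one of $I_j,K_j$ is a singleton,
or $j$ has no parent and Lemma \ref{conn}(i) applies to $I_j,K_j$. In both
cases vanishing slacks force $w'_{ij}$ to be constant on $I_j^*$ and
$w'_{jk}$ to be constant on $K_j^*$, which gives (\ref{local}). Suppose that
$j$ is split at $e$. Then the tight paths are $\pa{i,j,e}$ for
$i\in I_j\setminus\{e\}$ and $\pa{e,j,k}$ for $k\in K_j\setminus\{e\}$, and
both kinds occur. Vanishing slacks force a common value $u_j$ of these
$w'_{ij}$ and a common value $v_j$ of these $w'_{jk}$. With
$z_j=u_j+v_j-\lambda'_j$ we get (\ref{local}). The converse follows by
substitution.

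By (A2), the relations (\ref{local}) prescribe every entry of $w'$ at least
once. The equations in (A3) state that the two prescriptions agree whenever
there are two. So their solution space is isomorphic to $Z$, and Lemma
\ref{conn}(ii) applies.

\emph{Completeness.} Let $F$ be a facet not defined by (\ref{simple}), let
$(w,\lambda)$ be a rational inequality for $F$, and take $B,\mu,\alpha,\beta$
from Lemma \ref{dec}. Every node is the middle of a tight path, and every
internal arc lies on a tight path, since otherwise $F$ would be contained in
a facet (\ref{simple}). By (\ref{slack}), each $w_{ij}$ therefore attains one
of its two lower bounds in (\ref{bounds}). Thus (\ref{wl}) holds.

Let $(j,e)\in B$. By (\ref{slack}), every tight path with middle $j$ visits
$e$. If also $(e,j)\in B$, all tight paths would satisfy
$b_j+b_e=x_{je}+x_{ej}$, contrary to the choice of $F$. Hence $\mu_{ej}=0$,
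and (\ref{bounds}) gives
\[
\alpha_j-\mu_j=w_{ej}\ge\beta_e,\qquad \beta_j-\mu_j=w_{je}\ge\alpha_e .
\]
Suppose that both inequalities are strict. Then no tight path with middle $e$
visits $j$, so $x_{je}+x_{ej}-b_j$ vanishes on $F$. But this form equals $1$
on $\pa{j,e,k}$ and $-1$ on $\pa{i,j,k}$ for $i,k\ne e$, whereas a form that
vanishes on a facet cannot change its sign on the polytope. Therefore
$\mu_j=\min\{\alpha_j-\beta_e,\beta_j-\alpha_e\}$.

So $(\alpha,\beta,B)$ is a labeling whose inequality defines $F$. It is
admissible by the previous two steps. Its labels are rational and not all
equal, so it can be normalized.

\emph{Nonredundancy.} A labeling satisfying (A1) can be recovered from
$(w,\lambda)$. Indeed, (\ref{wl}) gives
\[
\lambda_j-w_{ij}-w_{ji}\le2\mu_{ji}-\mu_j,
\]
with equality for $(j,i)\in B$. So the left-hand side is positive exactly for
$(j,i)\in B$, where it equals $\mu_j$. If $j$ has parent $e$, then
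$\alpha_j=w_{ej}+\mu_j$ and $\beta_j=w_{je}+\mu_j$. Otherwise a tight path
with middle $j$ shows that $\alpha_j=\min_iw_{ij}$ and
$\beta_j=\min_kw_{jk}$. By Lemma \ref{conn}(ii), different normalized
admissible labelings define different facets.

By (A1) and (A2), none of these facets is of the first two types in
(\ref{simple}). For the third type, $\lambda_j-w_{ij}-w_{ji}$ and
$\lambda_i-w_{ij}-w_{ji}$ are both positive in every defining inequality.
This would put both $(i,j)$ and $(j,i)$ into $B$, which is impossible.
Finally, the facets (\ref{simple}) are distinct by Lemma \ref{conn}(ii).
\end{proof}

\subsection{Rigid label inequalities}

Call $(j,e)\in B$ \emph{tied} if $\alpha_j-\beta_e=\beta_j-\alpha_e$.
Consider the following system in $\alpha',\beta'\in\R^N$:
\begin{align}
\beta'_i&=\alpha'_j&&\text{whenever $i\ne j$ and $\beta_i=\alpha_j$},
\label{R1}\\
\beta'_j-\alpha'_j&=\alpha'_e-\beta'_e&&\text{whenever $(j,e)$ is tied}.
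\label{R2}
\end{align}
The labeling is \emph{rigid} if its labels are not all equal and every
solution has the form $\kappa(\alpha,\beta)+\theta$ with
$\kappa,\theta\in\R$. This is analogous to a set of Freiman dimension one in
additive combinatorics.

\begin{Theorem}\label{rigid}
Every admissible labeling is rigid. Conversely, a rigid labeling is
admissible if $|I_j|,|K_j|\ge3$ for all $j$. This condition holds if all
labels are nonnegative and four nodes have both labels equal to $0$.
\end{Theorem}

\begin{proof}
\emph{Necessity.} Let $(\alpha',\beta')$ solve (\ref{R1}) and (\ref{R2}). For
small $|\varepsilon|$, the triple
$(\alpha+\varepsilon\alpha',\beta+\varepsilon\beta',B)$ is a labeling. All
ties in the maxima and minima defining (\ref{label}) persist, so the slacks
are affine functions of $\varepsilon$. They are nonnegative for both signs of
$\varepsilon$, and hence the set of tight paths does not change. So the new
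labeling satisfies (A1) and defines the same facet. By the nonredundancy
argument above, its labels are $\kappa(\alpha,\beta)+\theta$ for some
$\kappa,\theta$.

\emph{Sufficiency.} Here $I_j^*=I_j$ and $K_j^*=K_j$. So (A1) holds, and (A2)
follows from (\ref{wl}). The split nodes are those with a parent. An arc
$(i,j)$ with $(i,j),(j,i)\notin B$ contributes to (A3) exactly if
$\beta_i=\alpha_j$, and these arcs give (\ref{R1}) for
$(\alpha',\beta')=(u,v)$. For $(j,e)\in B$, we get the equation $z_j=u_j-v_e$
if $\mu_j=\alpha_j-\beta_e$, and $z_j=v_j-u_e$ if $\mu_j=\beta_j-\alpha_e$.
Eliminating $z_j$ leaves (\ref{R2}). Thus (A3) is equivalent to rigidity.
Under the last hypothesis of the theorem, each $I_j$ and $K_j$ contains at
least three of the four nodes.
\end{proof}

\begin{Theorem}\label{size4}
We have $f(n,4)=n^{(3+o(1))n}$ and $\Delta(n,4)=\Theta(3^{n/3})$. More
precisely, for $n\ge6$,
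\[
\tfrac18\,3^{\lfloor(n-6)/3\rfloor}\le\Delta(n,4)\le2\cdot3^{(n-1)/3}.
\]
\end{Theorem}

\begin{proof}
\emph{Upper bounds.} A normalized rigid labeling is determined by $B$, the
set of tied arcs, and the weak order of its $2m$ labels. So there are at most
$m^m2^m(2m)^{2m}=n^{(3+o(1))n}$ of them.

To bound the labels, consider the trees $T$ of the forest of tied arcs on
$N$, including isolated nodes. Introduce an unknown $\ell_T$ for each, and
replace (\ref{R2}) by the equations $\beta'_j-\alpha'_j=\pm\ell_T$ for
$j\in T$, with signs alternating along $T$. Keep (\ref{R1}), and require one
label of value $0$ to remain $0$. The solution space is now a line. By
Cramer's rule it is spanned by an integer vector whose entries are, up to
sign, minors of the coefficient matrix.

In the columns of $\alpha',\beta'$, each row has at most one $1$ and at most
one $-1$, so these columns form a totally unimodular matrix. The column of
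$\ell_T$ is a sum of $|T|$ signed unit vectors. By multilinearity, every
minor has absolute value at most $\prod_T|T|\le3^{m/3}$, because
$r\le3^{r/3}$ for all positive integers $r$. Hence normalized labels are at
most $3^{m/3}$. So $0\le w_{jk}\le3^{m/3}$ and
$0\le\lambda_j\le2\cdot3^{m/3}$. The coefficients of $x_{jk}$, $x_{0j}$, and
$x_{jn}$ are $w_{jk}-\lambda_j$, $\lambda_j$, and $0$, which proves the bound.

\emph{Many facets.} We specify nodes by their pairs $(\alpha_j,\beta_j)$. Let
$M=\lfloor n/\log n\rfloor$. Take four nodes $(0,0)$, a node $g=(0,1)$, and
nodes $q_r=(r+1,r)$ for $0\le r\le2M$. Make $g$ the parent of $q_r$ for
$r\ge1$; these arcs are tied. Give each remaining node two arbitrary labels
from $\{M+1,\dots,2M\}$ and an arbitrary parent from
$\{q_0,\dots,q_{M-1}\}$.

In a solution of (\ref{R1}) and (\ref{R2}), all labels of value $0$ receive
the same value, which we may take to be $0$. With $\kappa=\beta'_g$,
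induction shows that $q_r$ receives $\kappa(r+1,r)$. By (\ref{R1}), all other
labels are multiplied by $\kappa$ as well. So these normalized labelings are
rigid. By Theorems \ref{four} and \ref{rigid} they give
$M^{3(m-2M-6)}=n^{(3-o(1))n}$ different facets.

\emph{Large coefficients.} Let $r=\lfloor(m-5)/3\rfloor$. Take one node
$(1,0)$. For $L=1,3,\dots,3^{r-1}$ take three nodes
\[
(0,L),\qquad(2L,L),\qquad(3L,2L),
\]
and make the first the parent of the other two. Both arcs are tied. The
remaining nodes, at least four, are $(0,0)$. Consider a solution in which the
labels $0$ remain $0$. If an $\alpha$-label $L$ becomes $\kappa L$, then so
do both $\beta$-labels $L$. Applying (\ref{R2}), (\ref{R1}), and (\ref{R2})
in turn shows that both labels $2L$ become $2\kappa L$ and the $\alpha$-label
$3L$ becomes $3\kappa L$. By induction the labeling is rigid, so it defines a
facet. If $i$ and $j$ are nodes $(0,0)$, the slack of $\pa{i,j,k}$ is
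$\alpha_k$. So the slacks $1$ and $3^r$ occur, and Lemma \ref{faces} applies.
\end{proof}

\subsection{List inequalities}

Now let $p$ be arbitrary. We replace the labels by short lists. These are the
representative families that Monien \cite{Mo} introduced to find long paths,
in the weighted form used by Fomin et al.\ \cite{FLPS}.

A \emph{list system} assigns to every $v\in N$ and $q\in\{0,\dots,p-2\}$ a
list $L(v,q)$ of $\binom{p-2}{q}$ entries $(X,\ell)$, with repetitions
allowed. Here $X\subseteq N\setminus\{v\}$, $|X|=p-2-q$, and $\ell\in\R$. We
require that every $q$-subset $Y$ of $N\setminus\{v\}$ be disjoint from some
set $X$ of the list, and we put
\[
\pi(v,Y)=\min\{\ell:(X,\ell)\in L(v,|Y|),\ X\cap Y=\emptyset\}.
\]
The \emph{list inequality} is $cx\ge0$, where for distinct $u,v\in N$
\begin{align*}
c_{0v}&=\max\{\pi(v,Y):|Y|=p-2\},\qquad c_{vn}=-\pi(v,\emptyset),\\
c_{uv}&=\max\{\pi(v,Y)-\pi(u,Y\cup\{v\}):
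Y\subseteq N\setminus\{u,v\},\ |Y|\le p-3\}.
\end{align*}
The lists contain $\nu:=2^{p-2}(n-1)$ values $\ell_1,\dots,\ell_\nu$ in
total. The system and its inequality are \emph{basic} if these values are
integers with greatest common divisor $1$ and their vector spans the solution
space of a set of equations of the forms
\begin{equation}\label{arr}
\ell_i=0,\qquad \ell_i-\ell_j=\ell_k-\ell_l ,
\end{equation}
where indices may coincide.

\begin{Theorem}\label{lists}
For $4\le p<n$, the equations \emph{(\ref{eq})}, the nonnegativity
constraints, and the basic list inequalities form a complete linear
description of $P(n,p)$. There are at most $(n^{p-2}\nu^4)^\nu$ basic list
inequalities, and their coefficients are integers of absolute value at most
$3^\nu$.
\end{Theorem}

\begin{proof}
\emph{Validity.} For a path $(0,v_1,\dots,v_{p-1},n)$ let
$Y_r=\{v_{r+1},\dots,v_{p-1}\}$. The cost of the path under $c$ is at least
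\[
\pi(v_1,Y_1)+\sum_{r=2}^{p-1}\bigl(\pi(v_r,Y_r)-\pi(v_{r-1},Y_{r-1})\bigr)
-\pi(v_{p-1},\emptyset)=0.
\]

\emph{Completeness.} Using $x(\delta^+(0))=1$, any valid inequality can be
written as $ax\ge0$. Fix $v$ and $q$. For every $(p-2-q)$-subset $X$ of
$N\setminus\{v\}$, let $\ell(X)$ be the least $a$-cost of a path from $0$ to
$v$ whose set of intermediate nodes is $X$. Scan the entries $(X,\ell(X))$ by
nondecreasing value. Keep an entry if some $q$-subset $Y$ of
$N\setminus\{v\}$ misses $X$ and meets all sets kept before. By Lemma
\ref{skew}, at most $\binom{p-2}{q}$ entries are kept. They form $L(v,q)$,
after repeating entries if necessary.

For each $Y$, the first scanned entry disjoint from $Y$ is kept. So
$\pi(v,Y)$ is the least cost of a path from $0$ to $v$ that has $p-1-|Y|$
arcs and avoids $Y$. In particular, $c_{0v}=a_{0v}$. Appending $(u,v)$ to an
optimal path for $\pi(u,Y\cup\{v\})$ shows that $c_{uv}\le a_{uv}$. Validity
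of $ax\ge0$ gives $c_{vn}\le a_{vn}$. Thus $c\le a$, and $ax\ge0$ follows
from $cx\ge0$ and $x\ge0$.

Now keep the sets $X$ fixed and let the values vary. The hyperplanes
(\ref{arr}) divide $\R^\nu$ into closed pointed rational cones. On each cone
the order of the values and the order of their differences are fixed, so $c$
is a linear function of the values. Every point of the cone is a nonnegative
combination of the primitive integer vectors on its extreme rays, and these
vectors are basic. Hence $cx\ge0$ is a nonnegative combination of basic list
inequalities.

\emph{Size.} There are at most $n^{(p-2)\nu}$ choices for the sets. A basic
vector is determined up to sign by $\nu-1$ of the at most $\nu^4$ hyperplanes
(\ref{arr}), so there are at most $\nu^{4\nu}$ basic vectors. The coefficient
vectors of (\ref{arr}) have Euclidean length less than $3$. By Cramer's rule
and Hadamard's inequality, basic values have absolute value at most
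$3^{\nu-1}$. Each coefficient of $c$ is, up to sign, a value or a difference
of two values.
\end{proof}

\subsection{Gap inequalities}

To show that Theorem \ref{lists} is close to optimal, we construct facets of
the faces in Lemma \ref{tri}. Suppose that every edge $uv$ of $\Gamma$
between $U$ and $W$ lies in exactly two triangles, $\sigma uv$ and
$\sigma'uv$, taken in a fixed order. For real weights $\varphi$ on the edges
incident with $S$, define the \emph{gap} of $uv$ by
\[
g_\varphi(uv)=\varphi(\sigma u)+\varphi(\sigma v)
-\varphi(\sigma'u)-\varphi(\sigma'v).
\]
We say that $\varphi'$ \emph{respects} $\varphi$ if $g_{\varphi'}$ vanishes
wherever $g_\varphi$ does. We call $\varphi$ \emph{elementary} if
$g_\varphi\ne0$ and $g_{\varphi'}$ is a multiple of $g_\varphi$ for all such
$\varphi'$. The next lemma is a form of the Lawrence construction
\cite[Section 6.6]{Zi}.

\begin{Lemma}\label{gap}
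If $\varphi$ is elementary, then $T(\Gamma)$ has a facet defining inequality
in which the two triangles on each edge $uv$ have the slacks $0$ and
$|g_\varphi(uv)|$.
\end{Lemma}

\begin{proof}
Choose the weight of $uv$ so that the lighter triangle on $uv$ has weight
$0$. Then $\varphi x\ge0$ is valid, has the stated slacks, and defines a
proper face. Every affine function on $T(\Gamma)$ is given by edge weights
$\varphi'$. If it vanishes on the face, then $\varphi'$ respects $\varphi$,
so $g_{\varphi'}=\kappa g_\varphi$ for some $\kappa$. Under
$\varphi'-\kappa\varphi$, the two triangles on each $uv$ have equal weight,
and one of them has weight $0$. So $\varphi'x=\kappa\varphi x$ on
$T(\Gamma)$.
\end{proof}

\begin{Theorem}\label{size}
There are absolute constants $c_1,c_2>0$ such that, for all large $n$ and
$4\le p\le\log n$,
\begin{align*}
c_1\,2^{p/2}\,n\log n&\le\log f(n,p)\le c_2\,p\,2^p\,n\log n,\\
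c_1\,2^{p/4}\,n&\le\log\Delta(n,p)\le c_2\,2^p\,n .
\end{align*}
\end{Theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{lists}. For $p\le6$, the lower
bounds follow from Lemma \ref{faces} and the constructions for Theorem
\ref{size4}. So let $p\ge7$ and $h=\lfloor(p-3)/2\rfloor$. Then $h\ge2$ and
$2^{p/2-2}\le2^h\le\sqrt n$. By Lemmas \ref{faces} and \ref{tri}, we may use
any $\Gamma$ with $|S|\le2^h$ and $|U|+|W|\le2n/3$.

We call the nodes $u\in U$ \emph{points}, with coordinates
$\varphi_u(\sigma)=\varphi(\sigma u)$. A \emph{test} $[\sigma,\sigma',r]$ is a
node $v\in W$ whose only neighbors in $S$ are $\sigma$ and $\sigma'$, and
whose \emph{value} $\varphi(\sigma'v)-\varphi(\sigma v)$ is $r$. The gap of
$uv$ is then $\varphi_u(\sigma)-\varphi_u(\sigma')-r$. Gaps do not change if
a constant is added to all coordinates of a point. Nor do they change if a
constant is added to all edges from one $\sigma$ to $U$ and subtracted from
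all edges from $\sigma$ to $W$. We call these operations \emph{shifts}.

\emph{Many facets.} Let $S=\{0,\dots,k-1\}$ with $k\ge3$, and let $M\ge1$.
Take the tests
\[
[\sigma,0,r]\ \ (1\le\sigma<k,\ 0\le r\le M),\qquad
[\sigma,1,0]\ \ (2\le\sigma<k),\qquad[2,1,1].
\]
Take three kinds of points, all adjacent to all of $S$ and to all tests:
\begin{itemize}
\item the points $(0,r,\dots,r)$ for $0\le r\le M$;
\item the same points for $r<M$, with coordinate $2$ raised to $r+1$;
\item $q$ further points chosen freely from $\{0\}\times\{0,\dots,M\}^{k-1}$.
\end{itemize}
Let $\varphi'$ respect $\varphi$, and write $\tau[\,\cdot\,]$ for the value of
a test under $\varphi'$. After shifts, the zero point of the first kind
remains zero and $\varphi'_u(0)=0$ for all $u$. Then
$\tau[\sigma,0,0]=\tau[\sigma,1,0]=0$, and
$\varphi'_u(\sigma)=\tau[\sigma,0,\varphi_u(\sigma)]$ for $\sigma\ge1$. The
points of the first kind show that $\tau_r:=\tau[\sigma,0,r]$ does not depend
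on $\sigma$. Those of the second kind show that
$\tau_{r+1}-\tau_r=\tau[2,1,1]=:\kappa$. So all coordinates and test values
are multiplied by $\kappa$, and $\varphi$ is elementary.

The zero gaps determine the coordinates of the free points. Hence
$T(\Gamma)$ has at least
\begin{equation}\label{count}
(M+1)^{(k-1)q}\quad\text{facets, where}\quad
|U|+|W|=q+2M+1+(k-1)(M+2).
\end{equation}
The choice $k=2^h$, $M=\lfloor n^{1/4}\rfloor$, and $q=\lfloor n/2\rfloor$
proves the bound on $f(n,p)$.

\emph{Large coefficients.} We start with a graph $\Gamma_0$ that performs
repeated doubling, in the manner of von Staudt's constructions. Let
$S=\{0,1,2\}$ and write $(\xi,\eta)$ for the point $(0,\xi,\eta)$. Then the
lines on which $\xi$, $\eta$, or $\xi-\eta$ is constant can serve as tests.
Take the point $o=(0,0)$ and the lines $\eta=0$ and $\xi-\eta=0$. For
$0\le r\le J$, take the points and lines
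\[
a_r=(2^r,0),\quad(2^r,2^r),\quad(2^{r+1},2^r);\qquad
\xi=2^r,\quad\eta=2^r,\quad\xi-\eta=2^r .
\]
Join every point to all of $S$ and to all tests. Let $\varphi'$ respect these
weights, shifted so that $o$ remains the origin and coordinate $0$ vanishes
at every point. If $a_r$ becomes $\kappa a_r$, the incidences force in turn
that $(2^r,2^r)$, $(2^{r+1},2^r)$, and (for $r<J$) $a_{r+1}$ are multiplied
by $\kappa$, as are the lines through them. So all gaps are multiplied by one
factor $\kappa$. Independently of shifts, this factor satisfies
\begin{equation}\label{factor}
\kappa\,2^r=\bigl(\varphi'_{a_r}(1)-\varphi'_{a_r}(0)\bigr)
-\bigl(\varphi'_o(1)-\varphi'_o(0)\bigr).
\end{equation}

Next we pack $d^2$ copies of $\Gamma_0$ onto few nodes. For
$i,j\in\{1,\dots,d\}$, copy $(i,j)$ has three nodes of $S$ of its own. It
uses the node $(u,i)$ for each point $u$ and the node $(v,j)$ for each test
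$v$. The copies are edge-disjoint. Every triangle of their union lies in one
copy, namely the one that contains its node in $S$. Number the copies
$c=0,\dots,d^2-1$, write $0_c,1_c,2_c$ for their nodes in $S$, and multiply
the weights in copy $c$ by $2^{cJ}$.

Finally, we link copy $c$ to copy $c+1$. Put $L=2^{(c+1)J}$. Add two points
$z,z'$ adjacent to $0_c,1_c,0_{c+1},1_{c+1}$, with coordinates $(0,0,0,0)$
and $(0,L,0,L)$. Add six tests, each adjacent to two points:
\begin{itemize}
\item $[0_c,0_{c+1},0]$ and $[1_c,1_{c+1},0]$, both adjacent to $z$ and $z'$;
\item $[1_e,0_e,0]$ for $e=c,c+1$, adjacent to $z$ and to $o$ of copy $e$;
\item $[1_c,0_c,L]$, adjacent to $z'$ and to $a_J$ of copy $c$;
\item $[1_{c+1},0_{c+1},L]$, adjacent to $z'$ and to $a_0$ of copy $c+1$.
\end{itemize}
Every new edge between $U$ and $W$ lies in exactly two triangles and has gap
$0$. Let $\varphi'$ respect the resulting weights $\varphi$. It multiplies
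the gaps in copy $c$ by some $\kappa_c$. By (\ref{factor}) and the last four
tests,
\[
\kappa_eL=\bigl(\varphi'_{z'}(1_e)-\varphi'_{z'}(0_e)\bigr)
-\bigl(\varphi'_z(1_e)-\varphi'_z(0_e)\bigr)\qquad(e=c,c+1).
\]
By the first two tests, the two right-hand sides agree. So all $\kappa_c$ are
equal, and $\varphi$ is elementary.

The point $o$ and the lines $\xi=2^r$ give a gap of absolute value $1$ in the
first copy and one of absolute value $2^{d^2J}$ in the last. Moreover,
$|S|=3d^2$ and $|U|+|W|\le d(6J+9)+8d^2$. Take
$d=\lfloor(2^h/3)^{1/2}\rfloor$ and $J=\lfloor n/(12d)\rfloor$. Then Lemmas
\ref{gap} and \ref{faces} yield
$\log\Delta(n,p)\ge d^2J-\log(2p)=\Omega(2^{p/4}n)$.
\end{proof}

\section{Facets of related polytopes}

\subsection{The undirected path polytope}

Let $\bar P(n,p)$ be the polytope of simple $[0,n]$-paths with $p$ edges in
the complete graph on $\{0,\dots,n\}$, with edge set $E$ and variables $y$.
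For $4\le p<n$, its affine hull is given by
\begin{equation}\label{ueq}
y_{0n}=0,\qquad y(\delta(0))=y(\delta(n))=1,\qquad y(E)=p;
\end{equation}
see \cite[Theorem 4.7]{St}. The complete descriptions in \cite{St} end at
$p=3$. For $p=4$, the form $\bar b_j=\frac12y(\delta(j))-y_{0j}-y_{jn}$
indicates the middle node.

Given $\rho,\tau,d\in\R^N$, put $\psi_{ji}=\rho_j+|\tau_j-d_i|$. Let $B$ be a
set of pairs $(j,e)$ with $\psi_{je}>\psi_{ej}$, at most one for each $j$.
Consider the inequality
\begin{multline}\label{ulabel}
\sum_{\{i,j\}\subseteq N,\ i\ne j}\max\{\psi_{ij},\psi_{ji}\}\,y_{ij}
+\sum_{i\in N}d_i(y_{0i}-y_{in})-2\sum_{j\in N}\rho_j\bar b_j\\
\ge\sum_{(j,e)\in B}(\psi_{je}-\psi_{ej})(y_{je}-\bar b_j).
\end{multline}

\begin{Theorem}
For $n\ge5$, the polytope $\bar P(n,4)$ is the solution set of
\emph{(\ref{ueq})}, all inequalities \emph{(\ref{ulabel})}, and the
inequalities $y_{ij}\ge0$, $\bar b_j\ge0$, and $\bar b_i+\bar b_j\ge y_{ij}$
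for distinct $i,j\in N$.
\end{Theorem}

\begin{proof}
\emph{Validity.} The last three types are clearly valid. On the path
$\pa{i,j,k}$, only the pairs $(i,j)$ and $(k,j)$ can contribute positively to
the right-hand side of (\ref{ulabel}). So the slack is at least
\[
\psi_{ji}+\psi_{jk}+d_i-d_k-2\rho_j
=|\tau_j-d_i|+|\tau_j-d_k|+d_i-d_k\ge0 .
\]

\emph{Completeness.} Let $F$ be a facet not defined by one of the last three
types. Since $y_{0j}+y_{jn}=\sum_{i\in N\setminus\{j\}}y_{ij}-2\bar b_j$ and
$\sum_j\bar b_j=1$, it has a defining inequality
\[
\sum\omega_{ij}y_{ij}+\sum d_i(y_{0i}-y_{in})\ge\sum\lambda_j\bar b_j ,
\]
where all indices are in $N$. Its slacks are those of $(w,\lambda)$ with
$w_{ij}=\omega_{ij}+d_i-d_j$. Apply Lemma \ref{dec}, and set
$\rho_j=(\alpha_j+\beta_j)/2$ and $\tau_j=d_j+(\alpha_j-\beta_j)/2$. Then
(\ref{bounds}) becomes
\[
\lambda_j=2\rho_j-\mu_j,\qquad\omega_{ij}\ge\psi_{ji}-\mu_{ji}.
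\]
Equality holds if $(j,i)\in B$. By (\ref{slack}), it also holds if the edge
$ij$ lies on a tight path with middle $j$. Every internal edge lies on a
tight path, so $\omega_{ij}=\max\{\psi_{ji}-\mu_{ji},\psi_{ij}-\mu_{ij}\}$.

Let $(j,e)\in B$. Every tight path with middle $j$ visits $e$. Thus
$(e,j)\notin B$, since otherwise $\bar b_j+\bar b_e=y_{je}$ on $F$. It
follows that $\omega_{je}=\psi_{je}-\mu_j\ge\psi_{ej}$. If this inequality
were strict, $y_{je}-\bar b_j$ would vanish on $F$, although it takes both
signs on the polytope. Hence $\mu_j=\psi_{je}-\psi_{ej}$, and the inequality
for $F$ is (\ref{ulabel}).
\end{proof}

\begin{Corollary}
For $4\le p<n$, the polytope $\bar P(n,p)$ is described by
\emph{(\ref{ueq})}, $y\ge0$, and the inequalities $\bar cy\ge0$ obtained from
the basic list inequalities by setting $\bar c_{0v}=c_{0v}$,
$\bar c_{vn}=c_{vn}$, and $\bar c_{uv}=\max\{c_{uv},c_{vu}\}$.
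\end{Corollary}

\begin{proof}
Orienting a path from $0$ to $n$ proves validity. A valid inequality
$ay\ge0$ gives a valid inequality for $P(n,p)$ with $a_{uv}=a_{vu}$. The
proof of Theorem \ref{lists} yields $c\le a$, and hence $\bar c\le a$. The
vector $\bar c$ is also linear on each cone of the arrangement (\ref{arr}),
so basic systems suffice.
\end{proof}

\subsection{Path polytopes with several lengths}

Let $C\subseteq\{2,\dots,p\}$ with $p\in C$, and let $P(n,C)$ be the polytope
of simple $(0,n)$-paths whose length is in $C$; see \cite{KS}. Modify list
systems in two places. In $L(v,q)$, allow all sets $X$ with $|X|+q+2\in C$.
In the definition of $c_{0v}$, take the maximum over all $Y$ with
$|Y|+2\in C$.

\begin{Corollary}
The polytope $P(n,C)$ is described by $x(\delta^+(0))=1$, $x\ge0$, and the
modified basic list inequalities.
\end{Corollary}

\begin{proof}
The telescoping sum applies to every path whose length is in $C$. For
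completeness, scan all allowed sets $X$. Lemma \ref{skew} applies after
padding them with new elements to size $p-2-q$. Now $\pi(v,Y)$ is the least
cost of a path from $0$ to $v$ that avoids $Y$ and has $r$ arcs for some $r$
with $r+|Y|+1\in C$. As before, this gives $c\le a$, and the reduction to
basic systems is unchanged.
\end{proof}

\subsection{The directed $p$-cycle polytope}

By \cite[Theorem 2.1]{St}, each facet of $P(n,p)$ lifts to a facet of the
polytope of simple $p$-cycles in the complete digraph on $n$ nodes, once a
node is chosen to represent $s$ and $t$. For fixed $p$, Theorem \ref{size}
shows that this produces $2^{O(n\log n)}$ facets. These are a vanishing
fraction of all facets.

\begin{Corollary}
For fixed $p\ge4$, the directed $p$-cycle polytope has $2^{\Omega(n^2)}$
facets.
\end{Corollary}

\begin{proof}
Orient $\Gamma$ from $S$ to $U$, from $U$ to $W$, and from $W$ to $S$.
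Replace each node of $S$ by a directed path on $p-2$ nodes. The $p$-cycles of
this digraph correspond to the triangles of $\Gamma$, so $T(\Gamma)$ is
isomorphic to a face of the $p$-cycle polytope whenever the digraph has at
most $n$ nodes. Apply (\ref{count}) with $M=1$ and
$k=q=\lfloor n/(p+2)\rfloor$.
\end{proof}

\end{document}
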